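# WHICH BERNOULLI BANDITS HAVE A STOCHASTICALLY OPTIMAL STRATEGY?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit strategy is stochastically optimal if, for every $k$ and $n$, no other strategy is more likely to win $k$ or more of the first $n$ games. Feldman's two-armed bandit is known to have such a strategy. We find all priors on $(0,1)^2$ that have one: they are exactly the mixtures of Feldman priors that share a myopic strategy. In particular, unless one arm is surely at least as good as the other, the prior must be carried by a curve $\theta_1^c(1-\theta_1)^{1-c}=\theta_2^c(1-\theta_2)^{1-c}$. For any number of arms with known, randomly assigned win probabilities and a unique best arm, we show that three distinct values rule out a stochastically optimal strategy. An example shows that the two-armed characterization fails for three arms.

*Keywords:* Multi-armed bandit; stochastic optimality; myopic strategy; dependent arms

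2020 Mathematics Subject Classification: Primary 62L05; Secondary 60E15, 90C40

## 1. Introduction

Suppose that each of a series of games is played with one of $m$ arms, and that arm $i$ wins with probability $\theta_i$. The vector $\theta\in(0,1)^m$ is unknown and has prior distribution $\mu$, and outcomes are independent given $\theta$. Let $T_n$ count the wins in games $1,\dots,n$. A strategy is *stochastically optimal* if it maximizes $\mathbb P(T_n\ge k)$ for all $k$ and $n$ at once. Such a strategy is best for every horizon and every increasing utility of the total. A strategy is *myopic* if it always plays an arm of largest posterior mean.

A *Feldman prior* is a prior for two arms that is carried by two points $(\alpha,\beta)$ and $(\beta,\alpha)$. Feldman [1] proved that myopic play then maximizes $\mathbb E[T_n]$, and Rodman [2] did the same for one $\alpha$ arm among any number of $\beta$ arms. Nouiehed and Ross [3] conjectured that myopic play is stochastically optimal in these models, and Chen, Lin, and Zhang [4] confirmed this for two arms. For expected rewards, Kelley [5] found the two-point priors under which myopic play is optimal, and Banks and Sundaram [6] proved its optimality for independent arms of two types under geometric discounting.

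We ask which priors have a stochastically optimal strategy at all. For two arms we give a complete answer, with no assumption of symmetry, independence, or finite support. Conditioning any prior on the unordered pair $\{\theta_1,\theta_2\}$ writes it as a mixture of Feldman priors. We prove that a stochastically optimal strategy exists if and only if a single strategy is myopic for almost all of them, and we describe these mixtures explicitly. Thus the property conjectured in [3] essentially characterizes Feldman's bandit.

Section 2 gives two necessary conditions, and Section 3 uses them to prove the characterization. Section 4 treats three or more arms. Section 5 lists what remains open.

## 2. Two necessary conditions

A *record* $y=(w,l)$ gives the numbers of wins and losses of an arm. We also allow nonnegative real entries. Write $W=(1,0)$, $L=(0,1)$, and, with $0^0=1$,
$$|y|=w+l,\qquad f(y)=\frac{w}{|y|},\qquad s^y=s^w(1-s)^l,\qquad I_c(y)=w-c|y|.$$
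For $0<\beta<\alpha<1$ we have
$$\frac{\alpha^y}{\beta^y}=e^{\kappa I_c(y)},\qquad \kappa=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)},\qquad c=c(\alpha,\beta)=\frac1\kappa\log\frac{1-\beta}{1-\alpha}.\tag{2.1}$$
So a record favours $\alpha$ over $\beta$ exactly when its frequency $f(y)$ exceeds $c(\alpha,\beta)$. Because $\log s^y$ is strictly concave in $s$, the number $c(\alpha,\beta)$ lies in $(\beta,\alpha)$ and is strictly increasing in $\beta$. We set $c(\alpha,0)=0$, its limiting value. By *outcomes of frequency* $f$ we mean the sequence whose first $n$ terms contain $\lceil fn\rceil$ wins for every $n$.

A *state* $x=(x_1,\dots,x_m)$ lists the records of the arms. We write $x+v^{(i)}$ for the result of adding $v$ to $x_i$, and abbreviate $W^{(i)},L^{(i)}$ to $W_i,L_i$. Put
$$\theta^x=\prod_i\theta_i^{x_i},\qquad Z(x)=\int\theta^x\,d\mu .$$

The *target* $(k,l)$ is to obtain $k$ wins before $l$ losses, which is the event $T_{k+l-1}\ge k$. There are countably many targets, so if a randomized strategy is stochastically optimal then so are almost all of its pure realizations. We therefore use pure strategies.

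Call a prior *solvable* if it has a stochastically optimal strategy, and call a state solvable if its posterior is. For each solvable $x$, let $\pi(x)$ be the first arm of some such strategy. Both outcomes have positive probability, so both states that can follow are solvable. By induction on $k+l$, the strategy $\pi$ is optimal for every target from every solvable state. We assume that no two of the $\theta_i$ are almost surely equal.

**Lemma 2.1.** *Let $x$ be solvable, $i=\pi(x)$, and $j\ne i$. Then*
$$Z(x+rW_i)\ge Z(x+rW_j),\qquad r=1,2,\dots.\tag{2.2}$$
*Moreover, $\mathbb E[\theta_i-\theta_j\mid x+W_i]>0$. Thus $\pi$ is myopic and never leaves an arm that has just won.*

*Proof.* For the target $(r,1)$, a strategy amounts to a list $i_1,\dots,i_r$ of arms. By Hölder's inequality its probability of success is at most $\prod_t\mathbb E[\theta_{i_t}^r\mid x]^{1/r}$, with equality for a constant list. So the first arm of an optimal list has the largest $r$th moment, which is (2.2). Taking $r=2$,
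$$2\,\mathbb E[\theta_i(\theta_i-\theta_j)\mid x]=\mathbb E[\theta_i^2-\theta_j^2\mid x]+\mathbb E[(\theta_i-\theta_j)^2\mid x]>0.\qquad\square$$

The second condition develops an observation in Section 3 of [3]: the order of two arms may be immaterial when both will have to be used.

**Lemma 2.2.** *Let $x$ be solvable, $i=\pi(x)$, $j\neq i$, and $k,l\ge1$. Suppose that, starting from $x$, there is no sequence of outcomes with $l$ losses and at most $k$ wins along which $\pi$ never plays arm $j$. Then*
$$Z\Big(x+kW_j+\sum_a l_aL_a\Big)$$
*is minimized, over nonnegative integers with $l_1+\dots+l_m=l+1$, by some allocation with $l_i\ge1$. If $m=2$, it follows that*
$$\mathbb E[\theta_i-\theta_j\mid x+kW_j+lL_j]\ge0.\tag{2.3}$$

*Proof.* Draw the successive outcomes of each arm in advance, and consider the target $(k+1,l+1)$. Let $\sigma$ play arm $j$ until it loses or has won $k$ times, and let $B$ be the set of these plays. Thereafter $\sigma$ imitates $\pi$ started from $x$. When the imitation calls for a play in $B$, it is given the stored outcome and no game is played.

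We claim that $\sigma$ succeeds whenever $\pi$ does. Let $A$ be the set of plays with which $\pi$ reaches the target. The plays in $A\cup B$ form an initial segment of those of $\sigma$ and contain at least $k+1$ wins. It suffices to show that they contain at most $l$ losses. This is clear if $A$ has fewer than $l$ losses, since $B$ has at most one. If $A$ has $l$ losses, then by hypothesis $\pi$ has played arm $j$ by the time of the $l$th. By Lemma 2.1 it continued with that arm until it lost, so $B\subseteq A$.

Hence $\sigma$ is optimal. With positive probability it begins with $k$ wins. It then plays arm $i$ in state $x+kW_j$ with target $(1,l+1)$. For this target a strategy amounts to a list of $l+1$ arms, and its probability of failure is proportional to the displayed value of $Z$. This proves the first assertion.

When $m=2$, that value is a convex function of $l_i$. It is therefore no larger at $l_i=1$ than at $l_i=0$, which is (2.3). $\square$

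## 3. Two arms with an arbitrary prior

Let $m=2$. Let $\mu^+$ and $\mu^-$ be the images, under $\theta\mapsto(\alpha,\beta)=(\max_i\theta_i,\min_i\theta_i)$, of the restrictions of $\mu$ to $\{\theta_1>\theta_2\}$ and $\{\theta_1<\theta_2\}$. With $\kappa$ the function of $(\alpha,\beta)$ in (2.1), define
$$\nu_d=e^{\kappa d}\mu^+-\mu^-,\qquad d\in\mathbb R.$$
We write $\nu_d\ge0$ if $e^{\kappa d}\mu^+\ge\mu^-$ as measures, and $\nu_d\le0$ for the reverse inequality.

**Theorem 3.1.** *For a prior $\mu$ on $(0,1)^2$ the following are equivalent.*

(a) *There is a stochastically optimal strategy.*

(b) *There is one strategy that is myopic for the conditional prior given the unordered pair $\{\theta_1,\theta_2\}$, for almost every value of that pair.*

(c) *Either one of $\mu^+,\mu^-$ is zero, or there is a $c\in(0,1)$ such that*
$$\theta_1^c(1-\theta_1)^{1-c}=\theta_2^c(1-\theta_2)^{1-c}\quad\text{almost surely}\tag{3.1}$$
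*and, for every $d\in\mathbb Z+c\mathbb Z$, either $\nu_d\ge0$ or $\nu_d\le0$.*

The condition on $\nu_d$ holds automatically for a symmetric prior, which is therefore solvable exactly when (3.1) holds for some $c$. In general, when $\mu^\pm\ne0$, the condition says that $\mu^-=e^{\kappa\tau}\mu^+$. Here $\tau$ is a constant if $c$ is irrational, and a function with values in a single interval $[j/q,(j+1)/q]$, $j\in\mathbb Z$, if $c$ has denominator $q$. If each arm has a chance of being strictly the better one, then no prior with a density is solvable, and the only solvable two-point priors are Feldman's.

*Proof that* (c) *implies* (b). If $\mu^+$ or $\mu^-$ is zero, always play the same arm. Otherwise, (3.1) says that $c(\alpha,\beta)=c$ almost everywhere off the diagonal. Put
$$d(x)=I_c(x_1)-I_c(x_2)\in\mathbb Z+c\mathbb Z .$$
By (2.1), the likelihood ratio of $(\alpha,\beta)$ to $(\beta,\alpha)$ is $e^{\kappa d(x)}$. Play arm 1 if $\nu_{d(x)}\ge0$ and arm 2 otherwise. Since $d(x)$ takes countably many values, this is myopic for almost every pair. $\square$

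*Proof that* (b) *implies* (a). We use the following result of [4] (Theorem 3.2 and Remark 5 of the arXiv version). For every Feldman prior with $\alpha>\beta$, the strategy that plays arm 1 exactly when $(\alpha,\beta)$ has posterior probability at least $\frac12$ maximizes $\mathbb P(T_n\ge k)$ for all $k,n$. At probability $\frac12$ both arms are optimal by symmetry, so ties may be broken in any way. The strategy in (b) is thus optimal conditionally on the pair, and hence unconditionally. $\square$

For the rest of this section we assume that $\mu$ is solvable and that $\mu^+$ and $\mu^-$ are nonzero, and we prove (c).

### 3.1. Locating the support of the prior

Let $K$ be the support of $\mu$ in $[0,1]^2$. For $x\in[0,\infty)^4$ put
$$z(x)=\max_{\theta\in K}\log\theta^x ,$$
and call a point attaining the maximum a *maximizer at* $x$.

The map $(\theta,x)\mapsto\theta^x$ is upper semicontinuous, and hence so is $z$. Since $K\cap(0,1)^2$ is dense in $K$, the function $z$ is also a supremum of finite linear functions. So $z$ is continuous, and maximizers at points near $x$ are near the set of maximizers at $x$.

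If $t_N\to\infty$ and the states $x^N$ satisfy $x^N/t_N\to x$, then $t_N^{-1}\log Z(x^N)\to z(x)$. The upper bound follows from $Z\le e^z$. The lower bound follows by integrating over a small neighbourhood of any point of $K\cap(0,1)^2$.

Let $\mathcal L_i$ be the set of all such limits $x$ for which the $x^N$ are solvable and $\pi(x^N)=i$. It is a closed cone. By Lemma 2.1, if $x\in\mathcal L_i$ and $j\neq i$, then
$$x+rW_i\in\mathcal L_i\quad\text{and}\quad z(x+rW_i)\ge z(x+rW_j)\qquad\text{for all real }r\ge0.\tag{3.2}$$
A point of $\mathcal L_1\cap\mathcal L_2$ is a *tie*. Any scaled limit of states at which $\pi$ changes arms is a tie.

Call $\beta$ a *low value* of arm 2 if $(\alpha,\beta)\in K$ for some $\alpha$ with $0<\beta<\alpha<1$. Define low values of arm 1 in the same way. Both arms have low values.

**Lemma 3.1.** *For $i=1,2$, let $f_i\ge0$ be no larger than some low value of arm $i$.*

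(i) *If $y\ne0$ and $f(y)=f_i$, then the point at which arm $i$ has record $y$ and the other arm has record $0$ is not in $\mathcal L_i$.*

(ii) *There is a tie $(a,b)$ with $a,b\neq0$, $f(a)=f_1$, and $f(b)=f_2$.*

*Proof.* (i) Take $i=2$ and suppose that $x=(0,y)\in\mathcal L_2$. By adding wins we may assume that $f(y)=\beta$, where $(\alpha,\beta)\in K$ and $\beta<\alpha$. The maximizers at $x$ are the points of $K$ with $\theta_2=\beta$. Hence
$$z(x+rW_1)\ge z(x)+r\log\alpha,\qquad z(x+rW_2)\le z(x)+r\log\beta+o(r)$$
as $r\downarrow0$. This contradicts (3.2).

(ii) Run $\pi$ from the empty state, giving arm $i$ outcomes of frequency $f_i$. By (i), neither arm is played for ever, so $\pi$ changes arms infinitely often. Divide the states at which it does so by their total numbers of games, and take a limit point. This is a tie, and by (i) neither of its records is zero. $\square$

The next lemma is the main step. At a tie, each arm has a critical frequency above which $\pi$ keeps it and below which $\pi$ drops it. Lemma 2.2 forces the two frequencies to agree.

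**Lemma 3.2.** *Let $(\alpha,\beta)\in K$, $0<\beta<\alpha<1$, and $c=c(\alpha,\beta)$. Let $x=(a,b)$ be a tie with $a,b\ne0$, $f(a)<\alpha$, and $f(b)=\beta$. Then $(\beta,\alpha)\in K$ and $I_c(a)=I_c(b)$. The same holds with the arms interchanged.*

*Proof.* Choose $r>0$ with $f(a+rW)=\alpha$, and put $y^h=x+rW_h$ for $h=1,2$. Then $(\alpha,\beta)$ is the only maximizer at $y^1$, even among all points of $[0,1]^2$. Let $(s,t)$ be a maximizer at $y^2$. By (3.2), for $\rho$ near $r$,
$$z(y^2)+(\rho-r)\log t\le z(x+\rho W_2)=z(x+\rho W_1)\le\max_{\theta\in[0,1]^2}\log\theta^{x+\rho W_1}.$$
Equality holds throughout at $\rho=r$, where the right side has derivative $\log\alpha$. Hence $t=\alpha$, and $z(y^1)=z(y^2)$ becomes
$$\alpha^a\beta^b=s^a\alpha^b.\tag{3.3}$$
Since $\beta^b>\alpha^b$, we get $s^a>\alpha^a$. As $f(a)<\alpha$, this implies $s<\alpha$.

From now on let $s$ be the largest first coordinate of a maximizer at $y^2$. Put $s_1=s$, $s_2=\beta$, and $c_i=c(\alpha,s_i)$. It suffices to prove that $c_1=c_2$. For then $s=\beta$, so $(\beta,\alpha)\in K$, and (3.3) and (2.1) give $I_c(a)=I_c(b)$.

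We first show that, for $\{i,j\}=\{1,2\}$, fixed $f$, and all sufficiently small records $v\ne0$,
$$x+v^{(i)}\notin\mathcal L_j\quad\text{if } f(v)\ge f>c_i,\tag{3.4}$$
$$x+v^{(i)}\notin\mathcal L_i\quad\text{if } f(v)\le f<c_i,\ \text{ or if } f(v)=0.\tag{3.5}$$
The increment $z(y^h+v^{(i)})-z(y^h)$ is at least $\log\theta_i^v$ when $\theta$ is a maximizer at $y^h$. It is at most $\log\theta_i^v$ when $\theta$ is a maximizer at $y^h+v^{(i)}$. So, as $v\to0$,
$$\log\alpha^v\le z(y^i+v^{(i)})-z(y^i)\le\log\tilde\alpha^{\,v},\qquad \tilde\alpha=\alpha+o(1),$$
$$\log s_i^v\le z(y^j+v^{(i)})-z(y^j)\le\log\tilde s^{\,v},\qquad \tilde s\le s_i+o(1).$$
Under the condition in (3.4) we have $\alpha^v>\tilde s^{\,v}$, so $z(y^i+v^{(i)})>z(y^j+v^{(i)})$. Under the condition in (3.5) we have $s_i^v>\tilde\alpha^{\,v}$, which gives the opposite strict inequality. Both claims now follow from (3.2).

Suppose that $c_j<c_i$. Fix $f\in(c_j,c_i)$ and a small $\varepsilon>0$. Take solvable states $x^N$ with $\pi(x^N)=j$ and $x^N/t_N\to x$, and let
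$$k=\lfloor\varepsilon ft_N\rfloor,\qquad l=\lfloor\varepsilon(1-f)t_N\rfloor .$$
Let $n_N$ be the number of consecutive losses after which $\pi$, started from $x^N$, changes to arm $i$. By (3.5) for arm $j$ with $f(v)=0$, we have $n_N=o(t_N)$.

For large $N$, the strategy $\pi$ started from $x^N+n_NL_j$ cannot stay with arm $i$ through $l$ losses and at most $k$ wins. Otherwise a scaled limit of the states just before the last loss would violate (3.5). So Lemma 2.2 gives
$$\mathbb E[\theta_i-\theta_j\mid x^N+kW_j+(n_N+l)L_j]\ge0.\tag{3.6}$$

Now start again from $x^N$, and give arm $j$ first $k-1$ wins and then $n_N+l$ losses. By Lemma 2.1, $\pi$ keeps the arm during the wins. For large $N$ it also keeps the arm after each of the losses, since otherwise a scaled limit would violate (3.4) for arm $j$. One more win leads to the state in (3.6). By Lemma 2.1, arm $j$ has the strictly larger posterior mean there, which contradicts (3.6). $\square$

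**Proposition 3.1.** *Equation (3.1) holds for some $c\in(0,1)$.*

*Proof.* Let $(\alpha,\beta)\in K$ with $0<\beta<\alpha<1$, and let $c=c(\alpha,\beta)$. Lemma 3.1 provides a tie $(a,b)$ with $f(a)=0$ and $f(b)=\beta$. By Lemma 3.2, $(\beta,\alpha)\in K$ and $I_c(a)=I_c(b)$. The same argument applies with the arms interchanged, so $K\cap(0,1)^2$ is symmetric and the arms have the same low values.

We next show that every low value is less than $c$. Take solvable $x^N$ with $\pi(x^N)=1$ and $x^N/t_N\to(a,b)$. Fix $M>0$, and fix $\varepsilon>0$ with $f(a+\varepsilon W)<\alpha$. Give arm 1 first $\lfloor\varepsilon t_N\rfloor$ wins and then $\lfloor Mt_N\rfloor$ outcomes of frequency $c$. If $\pi$ changed arms along the way for infinitely many $N$, there would be a tie $(a',b)$ with
$$a'=a+\varepsilon W+u\,(c,1-c),\qquad 0\le u\le M.$$
Here $f(a')<\alpha$ and $I_c(a')>I_c(b)$, contrary to Lemma 3.2. So $(a',b)\in\mathcal L_1$ for $u=M$. Dividing by $M$ and letting $M\to\infty$ gives $((c,1-c),0)\in\mathcal L_1$. By Lemma 3.1(i), $c$ exceeds every low value.

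Let $(\alpha',\beta')$ be another such point, with $c'=c(\alpha',\beta')$. We now know that $\beta'<\alpha$ and $\beta<\alpha'$. If $\beta\ne\beta'$, take a tie $(a,b)$ with frequencies $\beta'$ and $\beta$. Apply Lemma 3.2 to $(\alpha,\beta)$ and, with the arms interchanged, to $(\beta',\alpha')$. If $\beta=\beta'$, take a tie with frequencies $0$ and $\beta$, and apply the lemma to both points directly.

In either case $a\neq b$ and $I_c(a)-I_c(b)=I_{c'}(a)-I_{c'}(b)=0$. The linear forms $I_c$ and $I_{c'}$ are independent unless $c=c'$. Thus $c(\alpha,\beta)$ is the same at all points of $K\cap(0,1)^2$ off the diagonal, which gives (3.1). $\square$

### 3.2. Determining the weights

The measures $\mu^\pm$ are now carried by the curve $c(\alpha,\beta)=c$, which we parametrize by $\alpha\in(c,1)$.

**Lemma 3.3.** *Let $x^N$ be solvable states whose numbers of games tend to infinity. Suppose that $I_c(x_1^N)$ and $I_c(x_2^N)$ have finite limits, and let $d=\lim d(x^N)$. If $\pi(x^N)=1$ for all $N$ then $\nu_d\ge0$. If $\pi(x^N)=2$ for all $N$ then $\nu_d\le0$.*

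*Proof.* By symmetry we need only treat arm 1. Write $x=x^N$ and $(w,l)=x_1+x_2$, so that $l\to\infty$ and $w/(w+l)\to c$. By (2.1), inequality (2.2) reads
$$\int\alpha^{w+r}(1-\alpha)^l\,\big[1-(\beta/\alpha)^r\big]\,e^{-\kappa I_c(x_1)}\,d\nu_{d(x)}\ge0,\qquad r\ge1.$$
Let $g$ be continuous, with $0\le g\le1$ and support in $[c+\eta,1-\eta]$ for some $\eta>0$. Multiply the $r$th inequality by
$$\binom{w+r+l-1}{w+r}\,g\Big(\frac{w+r}{w+r+l}\Big)$$
and sum. For large $N$ the result is
$$\int G_N(\alpha)\,e^{-\kappa I_c(x_1)}\,d\nu_{d(x)}\ge0,\qquad G_N(\alpha)=\mathbb E\Big[g\Big(\frac{R}{R+l}\Big)\big(1-(\beta/\alpha)^{R-w}\big)\Big].$$
Here $R$ is the number of wins before the $l$th loss of an arm with win probability $\alpha$.

By the law of large numbers, $G_N(\alpha)\to g(\alpha)$. Also,
$$0\le G_N(\alpha)\le\mathbb P(R+l\le l/\eta)\le\min\big\{1,\ [2^{1/\eta}(1-\alpha)]^l\big\},$$
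while $e^\kappa\le(1-\alpha)^{-1/c}$ by (2.1). So for large $N$ the integrands with respect to $\mu^+$ and $\mu^-$ are uniformly bounded. With $u=\lim I_c(x_1^N)$, we obtain $\int g\,e^{-\kappa u}\,d\nu_d\ge0$ for every such $g$. Hence $\nu_d\ge0$. $\square$

*Proof that* (a) *implies* (c). By Proposition 3.1, only the sign condition remains. Suppose that $\nu_{d_0}$ takes both signs for some $d_0\in\mathbb Z+c\mathbb Z$. Then so does $\nu_d$ for all $d$ in some interval $D=[d_0-\eta,d_0+\eta]$.

Fix a bound for $|I_c(x_1)|$ and $|I_c(x_2)|$. Since $\nu_d$ increases with $d$, Lemma 3.3 and compactness show that every solvable state within this bound, with sufficiently many games, satisfies
$$\pi(x)=1\ \text{ and }\ d(x)>d_0+\eta,\qquad\text{or}\qquad \pi(x)=2\ \text{ and }\ d(x)<d_0-\eta.\tag{3.7}$$

The values of $I_c$ on integer records are dense in $\mathbb R$ if $c$ is irrational, and they fill the lattice $\mathbb Z+c\mathbb Z$ if $c$ is rational. So there is a finite set $Y$ of integer records such that, for each $d\in(\mathbb Z+c\mathbb Z)\cap[-1,1]$, both $d+I_c(Y)$ and $d-I_c(Y)$ meet $D$.

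Run $\pi$ for a long time with outcomes of frequency $c$ on both arms, reaching a state $x$ with $I_c(x_1),I_c(x_2)\in[0,1)$. Say $\pi(x)=1$, the other case being symmetric. Choose $y\in Y$ with $d(x)+I_c(y)\in D$, and give arm 1 the wins of $y$ followed by its losses. The difference $d(\cdot)$ rises and then falls, never going below $d_0-\eta$. By (3.7), $\pi$ keeps arm 1 throughout. We thus reach a solvable state whose difference lies in $D$, contradicting (3.7). $\square$

## 4. Three or more arms

### 4.1. Bandits with at least three types of arm

For independent arms with a common prior, Lemma 2.1 alone excludes everything beyond the two-type model of [6].

**Proposition 4.1.** *Let $m\geq 2$, and let $\theta_1,\dots,\theta_m$ be independent with a common distribution whose support has at least three points. Then no strategy is stochastically optimal.*

*Proof.* Take $\gamma<\beta<\alpha$ in the support, with $\gamma$ its minimum in $[0,1]$. Give arm 1 outcomes of frequency $\beta$ and all other arms losses. The posterior of an arm played infinitely often concentrates at $\beta$ if it is arm 1, and at $\gamma$ otherwise. As $\pi$ is myopic, eventually only arm 1 is played. Its $r$th posterior moment tends to $\beta^r$, which for a large fixed $r$ is less than that of arm 2. This contradicts (2.2). $\square$

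We now return to the setting of [2] and [3], where the win probabilities are known but their assignment to the arms is not.

**Theorem 4.1.** *Let $\theta$ be a uniformly random arrangement of a known list of $m$ numbers in $(0,1)$ having at least three distinct values. Let $\alpha>\beta>\gamma$ be the three largest. If $\alpha$ occurs only once, or if $c(\alpha,\beta)$ is irrational, then no strategy is stochastically optimal.*

So, with a unique best arm, the model conjectured on in [3] is the only possible one.

*Proof.* Suppose that the prior is solvable. Put $c=c(\alpha,\beta)$ and $c'=c(\alpha,\gamma)<c$. Let $h_i$ be the posterior probability that $\theta_i=\alpha$, and let $\lambda_i(s)=s^{x_i}/\alpha^{x_i}$. Letting $r\to\infty$ in (2.2) shows that $\pi$ always plays an arm with largest $h_i$.

A limit of solvable priors on the finite set of arrangements is solvable, as one sees by taking a pointwise convergent subsequence of their strategies. We use this to shrink the support. Records are counted afresh from each new prior. The symbols $\lesssim$ and $\asymp$ denote comparison up to constants depending only on the current prior.

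A *run* of length $N$ is one win followed by $N$ outcomes of frequency $c$. If the current arm $i$ is given a run, then $\lambda_i(s)<1$ throughout for all $s\le\beta$, so $\pi$ keeps that arm. As $N\to\infty$ we have $\lambda_i(\beta)\asymp1$ and $\lambda_i(s)\to0$ for $s<\beta$. A subsequential limit of the posteriors is therefore solvable, and its support consists of those arrangements in the old support with $\theta_i\in\{\alpha,\beta\}$.

*The case of irrational $c$.* Apply this to the first arm played, say arm 1. Let $p$ be the proportion of entries in the list that equal $\alpha$. The other arms are exchangeable, so $\pi$ plays arm 1 when $h_1>p$, as holds initially, and leaves it when $h_1<p$.

The values of $I_c$ are dense, so wins followed by losses can bring $h_1$, at its first passage below $p$, arbitrarily close to $p$. The posterior mean of arm 1 is then near $p\alpha+(1-p)\beta$, which exceeds the average of the list. So arm 1 is the only myopic choice, a contradiction.

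*The case of a unique best arm.* Let $q$ be the multiplicity of $\beta$.

*Step 1.* For a set $P$ of at most $q$ arms, let $\Omega_P$ be the set of arrangements with $\theta_a\in\{\alpha,\beta\}$ for all $a\in P$. Given a solvable prior with support $\Omega_P$, let every game be lost.

If $\theta_a=\alpha$ with $a\in P$, then some arm outside $P$ has value $\beta$. Exchanging the two values shows that $h_a\lesssim1/\lambda_a(\beta)$ as long as only arms in $P$ are played. The arm played always has $h_a\ge1/m$, so $\pi$ eventually chooses an arm outside $P$. If $|P|<q$, a limit of runs adds this arm to $P$.

Starting from $P=\emptyset$, we thus obtain a solvable prior with support $\Omega_P$, where $|P|=q$, and with first arm $j\notin P$. Let $J$ be the set of remaining arms. It is not empty.

*Step 2.* Give arm $j$ a run of length $N$, and then let every game be lost. Until an arm of $J$ is played, for $a\in P$ and $b\in J$,
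$$\frac{h_a}{h_j}\asymp\frac{\max_{s\le\beta}\lambda_j(s)}{\lambda_a(\beta)},\qquad \frac{h_b}{h_j}\asymp\max_{s\le\gamma}\lambda_j(s),\tag{4.1}$$
where $s$ ranges over the list. The second relation bounds the number of losses of arm $j$, and the first then bounds those of $P$. So $\pi$ eventually chooses an arm of $J$. Stop at that moment.

This choice, and the fact that $h_j\ge h_b$ at the last play of arm $j$, give $\max_{s\le\gamma}\lambda_j(s)\asymp1$. Since $|x_j|\ge N$, it follows from (2.1) that, as $N\to\infty$,
$$\lambda_j(\gamma)\asymp1,\qquad\lambda_j(\beta)\to\infty,\qquad\lambda_j(s)\to0\ \text{ for } s<\gamma.$$

We also have $h_a\asymp h_j$ for $a\in P$. Indeed, $h_a\le\max_{b\in J}h_b\lesssim h_j$, which by (4.1) implies that $a$ has been played when $N$ is large. At its last play $h_a\ge h_j$, and later losses of arm $j$ only increase the first expression in (4.1).

A subsequential limit of the stopped posteriors is thus a solvable prior whose support consists of all arrangements of the following three types:

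1. $\alpha$ is in $P$ and $\theta_j=\beta$;
2. $\theta_j=\alpha$;
3. $\alpha$ is in $J$ and $\theta_j=\gamma$.

In each type, the arms of $P$ that do not have value $\alpha$ have value $\beta$.

*Step 3.* For such a prior, exchanging the value of arm $j$ with that of $a\in P$ or $b\in J$ shows that, in every state,
$$\frac{h_a}{h_j}\asymp\frac{\lambda_j(\beta)}{\lambda_a(\beta)},\qquad\frac{h_b}{h_j}\lesssim\frac{\lambda_j(\gamma)}{\lambda_b(\gamma)}.\tag{4.2}$$
The second relation holds with $\asymp$ while $J$ is unplayed. So, as in Step 2, repeated losses make $\pi$ choose an arm $i\in J$. Take the posterior at that moment as the new prior.

While arm $j$ is unplayed, (4.2) keeps $I_c(x_a)$ and $I_{c'}(x_b)$ bounded below. Since $I_{c'}\ge I_c$, the sum of $I_{c'}$ over all arms stays above some constant $-C$, with $C>0$. For large $k$, let $l$ be the least integer with $I_{c'}(k,l)<-C$. Lemma 2.2 provides a minimizing state $y=kW_j+\sum_el_eL_e$ with $l_i\ge1$.

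Move one loss in $y$ from arm $i$ to an arm of $P$. This multiplies the likelihoods of types 1 and 2 by at most $(1-\beta)/(1-\gamma)<1$, and those of type 3 by at most $(1-\beta)/(1-\alpha)$. By minimality, the posterior probability of type 3 at $y$ is bounded away from zero as $k\to\infty$.

By (4.2) this probability is $\lesssim h_j\lambda_j(\gamma)$, because the arms of $J$ have only losses. Hence $\lambda_j(\gamma)\gtrsim1$, which forces $l_j=l+O(1)$. But then $\lambda_j(\gamma)\asymp1$ and $\lambda_j(\beta)\to\infty$, while $l_a=O(1)$ for $a\in P$. So (4.2) gives $h_j\to0$, and the probability of type 3 tends to zero. This is a contradiction. $\square$

### 4.2. A solvable prior whose components disagree

With three arms, (a) of Theorem 3.1 no longer implies (b). Call $w-l$ the *height* of the record $(w,l)$.

**Proposition 4.2.** *Give probability $\frac15$ to each arrangement of $(\frac23,\frac13,\frac13)$ and probability $\frac2{15}$ to each arrangement of $(\frac23,\frac23,\frac16)$. Let $\pi$ play the arm of greatest height, breaking ties in favour of the arm played most often and then by the arms' numbers. Then $\pi$ is stochastically optimal, but no strategy is myopic for both lists.*

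*Proof.* Let $\alpha=\frac23$, $\phi(w,l)=2^{l-w}$, and $\psi(w,l)=4^{-w}(5/2)^l$. Note that $\psi\le\phi^2$. For $\{i,j,h\}=\{1,2,3\}$,
$$F_{ij}(y):=\int(\theta_i-\theta_j)\theta^y\,d\mu=\frac{\alpha^{y_1+y_2+y_3}}{15}\Big[\phi(y_h)\big(\phi(y_j)-\phi(y_i)\big)+\psi(y_j)-\psi(y_i)\Big].$$
A myopic strategy minimizes $\phi$ for the first list and $\psi$ for the second. If the first arm played yields three wins and then four losses, the second list requires keeping it throughout, while the first requires leaving it at the end. This proves the last assertion.

For optimality, fix a state $x$, a target $(k,l)$, and an arm $j$. By induction on $k+l$, it suffices to show that $\pi$ is at least as good as the strategy $\sigma$ that plays $j$ once and then follows $\pi$. We use running minima of priorities, as in Weber [7], and the ladder decomposition of a random walk [8, Chapter XII].

Draw all outcomes in advance, and call the position of an arm in the order defining $\pi$ its *priority*. Both strategies make the plays of the two arms other than $j$ in the same order. Let $\tau_u$ be the least priority at which any of the first $u$ of these plays is made. Let $Q_s$ be the priority of arm $j$ after $s$ more plays. The $t$th play of arm $j$ and the $u$th other play occur in different orders under the two strategies exactly when
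$$Q_0<\tau_u<\min_{1\le s<t}Q_s,\tag{4.3}$$
an empty minimum being infinite. In that case $\pi$ makes the other play first.

Pass from one order to the other by adjacent transpositions. A transposition matters only if the preceding plays contain $k-1$ wins and $l-1$ losses. Therefore $Z(x)$ times the advantage of $\pi$ over $\sigma$ equals $\sum F_{ij}(y)$. The sum is over all $t,u$ and all outcomes of $t-1$ plays of $j$ and $u-1$ other plays that have these totals and satisfy (4.3). In it, $y$ is the resulting state and $i$ is the arm of the $u$th other play.

Group the terms by the outcomes of the other arms up to the moment at which $\tau_u$ is attained. At that moment arm $i$ has higher priority than arm $h$ and than the unplayed arm $j$. Write $\phi_i,\psi_i$, and so on, for the values at these three records.

Within a group, the later outcomes of arm $i$ range over the set $M$ of sequences whose height never becomes negative. Those of arm $j$ range over the subset $M'\subseteq M$ allowed by (4.3). Both sets contain the empty sequence. Cut a nonempty sequence of $M$ at the first time at which its minimum height over times $\ge1$ is attained. The remainder is an arbitrary element of $M$, and membership of $M'$ depends only on the initial part. Let $H$ be the set of initial parts of sequences in $M\setminus M'$.

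Use the same letters for the generating functions that count these sequences by wins and losses. A subscript $\chi\in\{\phi,\psi\}$ means that each sequence is weighted by $\chi$. Then $M'=(1-H)M$ and $M'_\chi=(1-H_\chi)M_\chi$. At nonnegative heights $\psi\le\phi\le1$, so, coefficient by coefficient,
$$\chi_jMM'_\chi-\chi_iM_\chi M'=(\chi_j-\chi_i)MM'_\chi+\chi_iMM_\chi(H-H_\chi)\ \ge\ (\chi_j-\chi_i)MM'_\chi .$$
The sum over a group is thus at least a positive multiple of a coefficient of
$$M\big[\phi_h(\phi_j-\phi_i)M'_\phi+(\psi_j-\psi_i)M'_\psi\big].$$

If arms $i$ and $j$ have equal heights, then $\phi_j=\phi_i$, and $\psi_j\ge\psi_i$ by the rule for ties. Otherwise $\phi_h(\phi_j-\phi_i)\ge\phi_i^2\ge\psi_i$, and $M'_\phi\ge M'_\psi$. In both cases every coefficient is nonnegative. $\square$

## 5. Final remarks

The two lemmas of Section 2 end with the targets solved for any number of arms in [3], namely winning every game and winning at least one. Both are used because posteriors move in discrete steps. The boundaries at which different moments in (2.2) call for a change of arm need not have a reachable state between them. Lemma 2.2 instead compares critical frequencies, and a long record magnifies any difference between these.

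Three questions are left open. We have excluded win probabilities $0$ and $1$, under which some sequences of outcomes are impossible. Theorem 4.1 does not cover lists in which the largest value is repeated and $c(\alpha,\beta)$ is rational. Finally, we have not classified all solvable priors for $m\ge3$, and Proposition 4.2 shows that the answer must differ in kind from Theorem 3.1.
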